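\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}
\setlist[enumerate,1]{label=\textit{\alph*)}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\dec}{\bbR^n_{\downarrow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathrm{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\smm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Orthogonal Resets and the\\ Singular Values of Matrix Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid averaging certifies the stability of an orthogonally reset gait when a single step contracts. We let the reset range over the whole orthogonal group and ask how much the linearized dynamics can be made to contract in $p$ steps, and whether it helps to change the reset from step to step. For every invertible linearized return map and every fixed $p$, one constant reset is optimal among all prescribed schedules, in all unitarily invariant norms at once. An explicit recursion gives the optimum, and no small parameter is needed. The main step is a theorem about complex matrices: a product of $p$ matrices with common singular values has the singular values of the $p$th power of one such matrix.
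\end{abstract}

\section{Introduction}
\label{sec:intro}

De, Burden and Koditschek \cite{dbk} extended averaging to hybrid systems with one fast phase, $n$ slow coordinates and a reset, and their method has since been used to analyze legged gaits \cite{dbk18,hip}. They single out the systems whose reset acts on the slow coordinates, to leading order, by an orthogonal matrix $S_0$. The linearized return map is then $S_0(I+\eps W)+O(\eps^2)$, and the gait is stable for small $\eps>0$ if $W+W^T$ is negative definite \cite[Cor.~1]{dbk}.

This test makes no use of the reset, because an isometry cannot change the norm of one step. Over several steps the reset does matter, since it can carry an error from an excited direction into a damped one. Suppose then that a periodic orbit has linearized return map $A$, and that a designer may follow the $j$th reset by any orthogonal transformation $U_j$ of the slow coordinates about the orbit. A \emph{schedule} $U_1,\dots,U_p$, chosen in advance, propagates errors by
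\begin{equation}
U_pA\cdots U_2A\,U_1A,
\label{eq:schedule}
\end{equation}
whereas a single-mode system can only produce $(UA)^p$. How small can \eqref{eq:schedule} be made, and how much is lost by using a single mode? We compute the minimum and show that, for each fixed $p$, nothing is lost.

\subsection{Relation to Vibrational Control and Horn's Problem}

The asymptotic effect of rotations is well understood. A linear system with negative trace can be stabilized by adding a rotation \cite{cdi}, a result in the tradition of vibrational control \cite{meerkov}. Likewise, a unitary $U$ can give $UA$ the least possible spectral radius $|\det A|^{1/n}$ \cite{horn}. These results do not determine what can be achieved within a given number of steps.

The singular values of products of \emph{independently chosen} factors are also known. Their logarithms are the spectra of sums of Hermitian matrices \cite{kly00,amw}, which are characterized by Horn's inequalities \cite{kly98,kt,fulton}. This settles the range of \eqref{eq:schedule}, but gives only necessary conditions for a power. For $p=2$ the two problems coincide, since $U_2$ does not affect singular values. For $p\ge3$, one matrix has to do the work of $p-1$ independent ones, and we know of no earlier solution.

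The closest results we know on Horn problems with a symmetry constraint are additive. They describe the spectra of $H+JHJ^{-1}$ for a complex structure $J$ \cite{cjp,hz}, and of real symmetric Toeplitz matrices \cite{landau} (see Sec.~\ref{sec:conclusion}).

\subsection{Contributions and Organization}

Sec.~\ref{sec:main} first shows that, over $\bbC$, powers attain every list of singular values that products attain (Thm.~\ref{thm:complex}). Horn's inequalities therefore characterize the singular values of powers of invertible complex matrices (Cor.~\ref{cor:horn}). We then prove that, over $\bbR$ and for invertible $A$, a constant reset attains the optimum over all schedules (Thm.~\ref{thm:real}). Cor.~\ref{cor:stability} turns this into a $p$-step version of the stability test of \cite{dbk}, sharp to first order in $\eps$. Sec.~\ref{sec:example} works out a system with five slow coordinates, and Sec.~\ref{sec:conclusion} discusses the limits of the results.

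\section{Optimal Resets in Single-Mode Hybrid Systems}
\label{sec:main}

We place all schedules with a given outcome on a compact manifold, and construct a self-map of that manifold whose fixed points yield constant schedules. The map deforms, in the averaging limit, to the cyclic shift of the terms of a sum. That shift has positive Lefschetz number (Lemma~\ref{lem:lefschetz}), which forces a fixed point arbitrarily far from the limit. This argument needs complex scalars. To return to real ones, we split an optimal schedule into blocks on which it acts as a scalar (Lemma~\ref{lem:split}) and take a real root on each block (Lemma~\ref{lem:root}). Two matrix calculations are left to the Appendix.

\subsection{Transformation from Products to Sums}
\label{sec:prelim}

Let $[n]=\{1,\dots,n\}$, let $\dec$ be the set of nonincreasing vectors, and put $\lambda(I)=\sum_{i\in I}\lambda_i$. We write $\nu\prec\nu'$ if $\nu([r])\le\nu'([r])$ for all $r$, with equality at $r=n$. The eigenvalues of a Hermitian matrix $H$ form the vector $\eig H\in\dec$, and $\cH_\lambda=\{H:\eig H=\lambda\}$. The logarithms of the singular values of an invertible matrix $X$ form the vector $\ell(X)\in\dec$. The adjoint is $X^\dagger$ and the operator norm is $\|X\|$.

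If $X$ has the singular values of $A$, then $X=VAV'$ with $V,V'$ unitary, so $X$ is unitarily similar to $(V'V)A$. For real $X$ and $A$ we may take $V,V'$ orthogonal. Choosing a constant reset thus amounts to choosing a matrix with the singular values of $A$.

The \emph{position} of a subspace $V\subset\bbC^n$ relative to a complete flag $0=F_0\subset\dots\subset F_n$ is the set of those $i$ with $V\cap F_i\ne V\cap F_{i-1}$. It has $\dim V$ elements. For sets of equal size, $I'\le I$ means entrywise inequality after sorting. A tuple $(I_1,\dots,I_p)$ of $r$-element subsets of $[n]$, $r\ge1$, is \emph{intersecting} if for all flags $F^1,\dots,F^p$ some $r$-dimensional subspace has position $\le I_j$ relative to $F^j$ for every $j$. Equivalently, the corresponding Schubert classes have nonzero product. To $I=\{i_1<\dots<i_r\}$ we attach
\[
\mu^I=(n-r+a-i_a)_{a=1}^r\in\bbR^r_\downarrow .
\]

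We use the following three published results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F1} \cite{kly00}, \cite[Thm.~4.2]{amw}. Fix $\lambda^1,\dots,\lambda^p\in\dec$. The set of vectors $\ell(X_1\cdots X_p)$ with $\ell(X_j)=\lambda^j$ is the same for real and for complex $X_j$. It equals the set of vectors $\eig\sum_jH_j$ with $H_j\in\cH_{\lambda^j}$.
\item\label{F2} \cite{kly98,fulton}. There exist $H_j\in\cH_{\lambda^j}$ with scalar sum if and only if
$\frac1r\sum_j\lambda^j(I_j)\le\frac1n\sum_j\lambda^j([n])$
for all $r$ and all intersecting tuples of $r$-element sets.
\item\label{F3} \cite[Thm.~0.1]{belkale}. A tuple $(I_j)$ of $r$-element subsets of $[n]$ is intersecting if and only if
$\sum_j\mu^{I_j}(K_j)\le d(n-r)$
for all $d\le r$ and all intersecting tuples $(K_j)$ of $d$-element subsets of $[r]$.
\end{enumerate}

We also borrow from \cite{amw} the idea of deforming products into sums by scaling. For $H=(H_1,\dots,H_p)\in\cH_\lambda^p$ and $t\in\bbR$, set
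\begin{equation}
g_t(H)=e^{tH_1}\cdots e^{tH_p},\qquad
\Phi_t(H)=\frac{\log(g_tg_t^\dagger)}{2t}.
\label{eq:Phi}
\end{equation}
This map extends smoothly to $t=0$ by $\Phi_0(H)=\sum_jH_j$. It commutes with simultaneous unitary conjugation, and takes values in the affine space of Hermitian matrices of trace $p\lambda([n])$.

Call $H$ \emph{irreducible} if its entries have no common invariant subspace other than $0$ and $\bbC^n$. In that case only scalars commute with all the entries. Appendix~\ref{app:submersion} shows that, for every $t$,
\begin{equation}
\Phi_t\text{ is a submersion at every irreducible }H.
\label{eq:submersion}
\end{equation}

\subsection{Constant Unitary Resets}
\label{sec:complex}

\begin{thm}[Products and powers]
\label{thm:complex}
Let $X_1,\dots,X_p$ be complex $n\times n$ matrices with the same singular values. Then there is a complex matrix $X$ with those singular values such that $X^p$ and $X_1\cdots X_p$ have the same singular values.
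\end{thm}

The cases $n=1$ and $p=1$ are trivial, so assume $n,p\ge2$. The proof needs a nondegeneracy condition and a lemma about $t=0$.

\begin{definition}[generic pair]
\label{def:generic}
A pair $(\lambda,\nu)$ of strictly decreasing rational vectors with $\nu([n])=p\lambda([n])$ is \emph{generic} if $\sum_{j=1}^p\lambda(I_j)\ne\nu(K)$ whenever $I_1,\dots,I_p,K$ have a common size $0<r<n$.
\end{definition}

For a generic pair define
\[
Z_t=\{H\in\cH_\lambda^p:\Phi_t(H)\in\cH_\nu\},\qquad M_t=Z_t/PU(n).
\]
Every $H\in Z_t$ is irreducible. Indeed, a common invariant subspace $V$ reduces each $H_j$, hence also $\Phi_t(H)$, and
$\tr\Phi_t(H)|_V=\sum_j\tr H_j|_V$. Genericity excludes this for $0<\dim V<n$.

Thus $PU(n)$ acts freely on $Z_t$. By \eqref{eq:submersion}, the set $\{(t,H):H\in Z_t\}$ is a manifold on which $t$ is a proper submersion, and the same holds for its quotient. By Ehresmann's theorem, the compact manifolds $M_t$ are the fibers of a trivial bundle over $\bbR$.

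\begin{lemma}[Cyclic shift of a sum]
\label{lem:lefschetz}
Let $(\lambda,\nu)$ be generic and $M_0\ne\emptyset$. Then the map $c_0:M_0\to M_0$ induced by $H\mapsto(H_2,\dots,H_p,H_1)$ has positive Lefschetz number.
\end{lemma}

\begin{proof}
The Lefschetz number of a finite-order diffeomorphism of a compact manifold is the Euler characteristic of its fixed set. It therefore suffices to show that the fixed set of $c_0$ is nonempty and has no rational cohomology in odd degrees.

\emph{The fixed set is nonempty.} The space $M_0$ is the symplectic quotient at zero of $\cH_\lambda^p\times(-\cH_\nu)$, a product of $p+1$ flag varieties. The weights are rational and $PU(n)$ acts freely on the zero level. By the Kempf--Ness theorem \cite[\S\S7--8]{kirwan}, $M_0$ is then the geometric invariant theory quotient of this product by $SL_n(\bbC)$, and is a smooth projective variety. The map $c_0$ is an automorphism of it, because it permutes factors with equal weights.

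Being the image of a Zariski open subset of a rational variety, $M_0$ is connected and unirational. Hence $H^{0,q}(M_0)=0$ for $q>0$ \cite{serre}, and the holomorphic Lefschetz number of $c_0$ is $1$. That number vanishes for a map without fixed points \cite{ab}, so $c_0$ has one.

\emph{The fixed set has even cohomology.} Put $\Delta=\diag\nu$ and let $T$ be the group of diagonal unitary matrices. The entries of $\nu$ are distinct, so
\[
M_0=\{H\in\cH_\lambda^p:\textstyle\sum_jH_j=\Delta\}/T.
\]
The class of $H$ is fixed exactly when some $u\in T$ satisfies $H_{j+1}=uH_ju^{-1}$ for all $j$ modulo $p$. Normalize $u_{11}=1$. By irreducibility, $u$ is unique and $u^p=I$, so there are finitely many possible $u$.

Fix such a $u$. Let $L$ be its centralizer in $U(n)$, and let $\pi_L$ be the orthogonal projection onto the matrices that commute with $u$. Then $\sum_jH_j=p\,\pi_L(H_1)$. The fixed set is therefore the finite disjoint union of the compact sets
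\[
M^u=\{H_1\in\cH_\lambda:\pi_L(H_1)=\Delta/p\}/T .
\]

Let $Y$ be the product of $\cH_\lambda$ and the $L$-orbit of $-\Delta/p$. The connected group $G=L/U(1)$ acts on $Y$ with moment map $(H_1,C)\mapsto\pi_L(H_1)+C$. It acts freely on the zero level, again by irreducibility, and the quotient of that level is $M^u$. Kirwan's surjectivity theorem \cite[\S5]{kirwan} says that $H^*_G(Y;\mathbb Q)\to H^*(M^u;\mathbb Q)$ is onto. The space $Y$ is a product of flag manifolds, so its cohomology lies in even degrees, as does the rational cohomology of the classifying space of $G$. The same is then true of $H^*_G(Y;\mathbb Q)$, and hence of $H^*(M^u;\mathbb Q)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:complex}]
The conclusion passes to limits of the data, since the matrices $X$ stay bounded. We may therefore assume that the $X_j$ are invertible and that $\lambda=\ell(X_j)$ is strictly decreasing. Take polar decompositions and move the unitary factors to the right. This shows that the product has the singular values of $g_1(H)$ for some $H\in\cH_\lambda^p$.

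After a further perturbation, no eigenvector of $H_1$ is orthogonal to an eigenvector of $H_2$, and so $H$ is irreducible. Apply \eqref{eq:submersion} with $\lambda$ as a parameter: every nearby pair $(\lambda,\nu)$ with $\nu([n])=p\lambda([n])$ arises from a nearby $H$, with $\nu=\ell(g_1(H))$. Generic pairs are dense, so we may assume that $(\lambda,\nu)$ is generic and $M_1\ne\emptyset$. Then $M_0\ne\emptyset$ as well.

For $t\ne0$, a cyclic shift of the factors of $g_t$ changes its singular values, and we correct it as follows.\footnote{The correction is modeled on the unitarized commutor of quantum group theory and on promotion of tableaux; see \cite{hk}. No result of that theory is used.} Write the polar decomposition
\[
e^{tH_2}\cdots e^{tH_p}=Rk,
\]
with $R$ positive definite and $k$ unitary, and put
\begin{equation}
c_t(H)=(H_2,\dots,H_p,k^{-1}H_1k).
\label{eq:shift}
\end{equation}
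Then
\[
g_t(H)=e^{tH_1}R\,k,\qquad g_t(c_t(H))=R\,e^{tH_1}k .
\]
These have the same singular values, because $Re^{tH_1}$ is the adjoint of $e^{tH_1}R$. At $t=0$ we have $k=I$, and \eqref{eq:shift} is the cyclic shift. So $c_t$ preserves $Z_t$ for every $t$.

The map \eqref{eq:shift} is equivariant and is continuous in $(t,H)$. The induced maps of the fibers $M_t$ thus all have the same Lefschetz number, which is positive by Lemma~\ref{lem:lefschetz}. By the Lefschetz fixed point theorem, $c_1$ fixes a point of $M_1$.

This gives $H\in Z_1$ and a unitary $u$ with $H_{j+1}=uH_ju^{-1}$ for $1\le j<p$. The matrix $X=e^{H_1}u$ has $\ell(X)=\lambda$ and $X^p=g_1(H)u^p$, so $\ell(X^p)=\nu$.
\end{proof}

\begin{corollary}[Singular values of a power]
\label{cor:horn}
As $X$ ranges over the complex matrices with $\ell(X)=\lambda$, the vector $\ell(X^p)$ ranges over the whole Horn polytope
\[
\{\eig(H_1+\dots+H_p):H_j\in\cH_\lambda\}.
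\]
For $p\ge n$, this set is $\{\nu\in\dec:\nu\prec p\lambda\}$.
\end{corollary}

\begin{proof}
The first claim is Thm.~\ref{thm:complex} together with \ref{F1}. Ky Fan's inequality \cite{bhatia} gives $\nu\prec p\lambda$ for every $p$. If $p\ge n$, take a diagonal $u$ whose entries are distinct $p$th roots of unity. Then $\sum_{j=1}^pu^jHu^{-j}$ is $p$ times the diagonal part of $H$, and the Schur--Horn theorem \cite{bhatia} gives the converse.
\end{proof}

\subsection{Constant Orthogonal Resets}
\label{sec:real}

We now identify the optimum. Fix $p\ge1$; the following definition is a recursion on the dimension.

\begin{definition}[$p$-step rate and profile]
\label{def:rate}
The set $[n]$ is \emph{admissible}. A subset $I\subset[n]$ of size $0<r<n$ is admissible if $p\,\kappa_p(\mu^I)\le n-r$. The \emph{$p$-step rate} of $\lambda\in\dec$ is
\begin{equation}
\kappa_p(\lambda)=\max_{I\ \mathrm{admissible}}\frac{\lambda(I)}{|I|}.
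\label{eq:kappa}
\end{equation}
Let $\phi$ be the least concave function on $[0,n]$ with $\phi(0)=0$ and $\phi(|I|)\ge\lambda(I)$ for all admissible $I$. The \emph{$p$-step profile} $\lambda^{[p]}\in\dec$ has entries $\phi(i)-\phi(i-1)$.
\end{definition}

The first entry of $\lambda^{[p]}$ is $\kappa_p(\lambda)$. Call a list of real numbers \emph{balanced} if some $p$ Hermitian matrices, each having that list as its spectrum, add up to a scalar matrix.

\begin{lemma}[Splitting into balanced blocks]
\label{lem:split}
Let $\lambda\in\dec$.
\begin{enumerate}
\item A set $I$ is admissible if and only if the $p$-tuple $(I,\dots,I)$ is intersecting.
\item The list $\lambda$ can be partitioned into balanced sublists so that replacing each entry by the mean of its sublist, and sorting, gives $\lambda^{[p]}$.
\item If $\ell(X_j)=\lambda$ for all $j$, then $p\lambda^{[p]}\prec\ell(X_1\cdots X_p)$.
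\end{enumerate}
\end{lemma}

\begin{proof}
We use the Harder--Narasimhan filtration of a space with several flags, as in \cite{fw}. For a non-intersecting tuple, the flags that admit a subspace with positions $\le I_j$ form a proper Zariski closed set. Choose $F^1,\dots,F^p$ outside these finitely many sets. The positions $(I_1(V),\dots,I_p(V))$ of each nonzero subspace $V$ then form an intersecting tuple. Define
\begin{align*}
\deg V&=\sum_j\lambda(I_j(V))\\
&=p\lambda_n\dim V+\sum_j\sum_{i<n}(\lambda_i-\lambda_{i+1})\dim(V\cap F^j_i).
\end{align*}
The second expression shows that
\begin{equation}
\deg(V+V')+\deg(V\cap V')\ge\deg V+\deg V'.
\label{eq:super}
\end{equation}

Let $\psi$ be the least concave majorant of the points $(\dim V,\deg V)$. Each intersecting tuple of $r$-element sets provides an $r$-dimensional $V$ with $\deg V\ge\sum_j\lambda(I_j)$. Thus $\psi$ is also the least concave majorant of the origin and the points $(r,\sum_j\lambda(I_j))$ given by intersecting tuples.

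If $s$ is not a slope of $\psi$, all maximizers of $\deg V-s\dim V$ have the same dimension. By \eqref{eq:super} they are closed under sums, so there is only one. Let $V,V'$ be the maximizers for two such values $s>s'$. Comparing them with $V\cap V'$ and $V+V'$ and using \eqref{eq:super} gives
\[
(s-s')\bigl(\dim V-\dim(V\cap V')\bigr)\le0,
\]
so $V\subset V'$. The vertices of $\psi$ are therefore attained by unique subspaces, which form a chain $0=V_0\subset\dots\subset V_m=\bbC^n$.

Let $(I_1,\dots,I_p)$ be the positions of $V_a$, $a\ge1$. The tuple $(I_2,\dots,I_p,I_1)$ is also intersecting. It provides a subspace $V$ of the same dimension with $I_j(V)\le I_{j+1}$ for all $j$ modulo $p$, and hence $\deg V\ge\deg V_a$. By uniqueness $V=V_a$, and so $I_1\le I_2\le\dots\le I_p\le I_1$. All the positions of $V_a$ are thus one set $J_a$. Put $J_0=\emptyset$.

\emph{a)} Taking $a=1$, we see that in every dimension the maximum of $\frac1r\sum_j\lambda(I_j)$ over intersecting tuples is attained at a tuple of equal sets. Argue by induction on $n$. The claim is clear for $I=[n]$. For $|I|=r<n$, the corresponding maximum for $\mu^I$ equals $p\kappa_p(\mu^I)$ by induction, and \ref{F3} gives the claim. It follows that $\psi=p\phi$.

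\emph{b)} The sets $J_a$ are nested; put $B_a=J_a\setminus J_{a-1}$. For each $j$, the images of $V_a\cap F^j_i$, $i\in B_a$, form a complete flag of $V_a/V_{a-1}$. Give these flags the weights $(\lambda_i)_{i\in B_a}$. A subspace $V/V_{a-1}$ then has degree
\[
\deg V-\deg V_{a-1}\le s_a\dim(V/V_{a-1}),
\]
where $s_a=p\lambda(B_a)/|B_a|$ is the $a$th slope of $\psi$. Every intersecting tuple in dimension $|B_a|$ is met by such a subspace, so the inequalities of \ref{F2} hold. Hence $(\lambda_i)_{i\in B_a}$ is balanced. Its mean $s_a/p$ is the $a$th slope of $\phi$, which occupies an interval of length $|B_a|$.

\emph{c)} By \ref{F1}, $\nu=\ell(X_1\cdots X_p)$ equals $\eig\sum_jH_j$ for some $H_j\in\cH_\lambda$. Now let $F^j$ be a flag of eigenvectors of $H_j$, in decreasing order of eigenvalue. For an admissible $I=\{i_1<\dots<i_r\}$, part a) gives a subspace $V$ with all positions $\le I$. For each $j$, it has an orthonormal basis whose $a$th vector lies in $F^j_{i_a}$. The compression of $H_j$ to $V$ therefore has trace at least $\lambda(I)$, and Ky Fan's maximum principle gives $\nu([r])\ge p\lambda(I)$. The partial sums of $\nu$ are concave, so they dominate $p\phi$. Equality holds at $n$.
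\end{proof}

\begin{lemma}[Real roots of a scalar]
\label{lem:root}
If $\lambda$ is balanced and has mean $\bar\lambda$, there is a real matrix $X$ with $\ell(X)=\lambda$ and $X^p=\pm e^{p\bar\lambda}I$.
\end{lemma}

\begin{proof}
By scaling, assume $\bar\lambda=0$. Cor.~\ref{cor:horn} gives a complex $Y$ with $\ell(Y)=\lambda$ and $Y^p$ unitary. Divide $Y$ by a unitary $p$th root of $Y^p$ that is a polynomial in $Y^p$. This preserves $\ell(Y)$ and makes $Y^p=I$.

Let $n_1,\dots,n_p\ge0$ be the multiplicities of the $p$th roots of unity as eigenvalues of $Y$. Form as many pairs of multiplicities of equal parity as possible, and order the roots so that paired ones are adjacent. One multiplicity is left unpaired if $p$ is odd, and zero or two if $p$ is even.

Take a Schur form of $Y$ in this order. Each diagonal block has a single eigenvalue and has $p$th power $I$, so it is scalar. Multiplying by a diagonal unitary matrix gives a block upper triangular $N$ with diagonal blocks $I_{n_1},\dots,I_{n_p}$ and $\ell(N)=\lambda$. By Appendix~\ref{app:real}, we may take $N$ real.

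Merge each pair of blocks into one diagonal block $\smm{I&C\\0&I}$ of even size. By the singular value decomposition of $C$, this block is orthogonally similar to a direct sum of shears $\smm{1&c\\0&1}$, with $c=0$ allowed. Multiplying a shear on the left by the rotation through $\alpha$ gives determinant $1$ and trace $2\cos\alpha+c\sin\alpha$. This trace takes every value in $[-2,2]$. Hence, for any $\theta\in(0,\pi)$, an orthogonal left factor makes the merged block a root of the polynomial $z^2-2z\cos\theta+1$. An unpaired block can be made a root of either $z-1$ or $z+1$.

If some block is unpaired, assign to the blocks the irreducible real factors of $z^p-1$, with the linear factors going to the unpaired blocks. Otherwise $p$ is even, and we assign the $p/2$ quadratic factors of $z^p+1$. In both cases the counts match. Multiplying $N$ on the left by the resulting block diagonal orthogonal matrix gives a real block triangular $X$ with $\ell(X)=\lambda$. The product of the assigned polynomials annihilates $X$, so $X^p=\pm I$.
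\end{proof}

The two lemmas answer the question of Sec.~\ref{sec:intro}.

\begin{thm}[A constant reset is optimal]
\label{thm:real}
Let $A$ be a real invertible matrix, let $\lambda=\ell(A)$, and fix $p\ge1$. There is an orthogonal $U$ such that $(UA)^p$ is symmetric and
\[
\ell\bigl((UA)^p\bigr)=p\lambda^{[p]}\prec\ell(U_pA\cdots U_1A)
\]
for all orthogonal $U_1,\dots,U_p$. This $U$ minimizes \eqref{eq:schedule} in every unitarily invariant norm. In particular,
\[
\min_{U_1,\dots,U_p}\|U_pA\cdots U_1A\|=\|(UA)^p\|=e^{p\kappa_p(\lambda)}.
\]
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:root} to each sublist in Lemma~\ref{lem:split}b), and let $X$ be the direct sum of the resulting matrices. Then $\ell(X)=\lambda$, and $X^p$ is diagonal with $\ell(X^p)=p\lambda^{[p]}$. As noted in Sec.~\ref{sec:prelim}, $X$ is orthogonally similar to some $UA$. The majorization is Lemma~\ref{lem:split}c). It implies weak majorization of the singular values themselves, and hence the inequality in every unitarily invariant norm \cite{bhatia}.
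\end{proof}

\begin{remark}[Dependence on the horizon]
\label{rmk:horizon}
We have $\kappa_1(\lambda)=\lambda_1$. By Lemma~\ref{lem:split}a), $\kappa_p(\lambda)$ is nonincreasing in $p$, and by definition it is at least the mean of $\lambda$. A cyclic permutation of the singular directions attains the mean at $p=n$. So $\kappa_p(\lambda)$ equals the mean for all $p\ge n$.
\end{remark}

\subsection{Stability of Averageable Systems with a Designed Reset}
\label{sec:stability}

Place the equilibrium $x_2^*$ of the averaged vector field at the origin of the slow coordinates $y$. For smooth data, an averageable system with orthogonal reset in the sense of \cite{dbk} has a return map of the form
\begin{equation}
P_\eps(y)=S_0\bigl(y+\eps h(y)\bigr)+O(\eps^2).
\label{eq:return}
\end{equation}
Here $S_0$ is orthogonal, $h$ is $C^2$, $h(0)=0$, and the remainder is measured in $C^1$ on a fixed neighborhood of $0$. We take \eqref{eq:return} as our only hypothesis, and put\footnote{In the notation of \cite{dbk}, $W=S_0^TS_1+x_1^*\D\bar f$. That paper prints $S_0$ for $S_0^T$, but the factorization in its proof requires the transpose.}
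\[
W=\D h(0),\qquad \Sigma=\tfrac12(W+W^T),\qquad w=\eig\Sigma .
\]
For orthogonal $U$, let $P^U_\eps=US_0^TP_\eps$. This redesign replaces $S_0$ by $U$ and leaves $W$ unchanged.

\begin{corollary}[Contraction in $p$ steps]
\label{cor:stability}
Assume \eqref{eq:return} and fix $p\ge1$. The following hold for small $\eps>0$.
\begin{enumerate}
\item Uniformly over all orthogonal schedules,
\[
\|\D(P_\eps^{U_p}\circ\dots\circ P_\eps^{U_1})(0)\|\ge1+p\eps\kappa_p(w)-O(\eps^2).
\]
So if $\kappa_p(w)>0$, no such composition is a contraction near $0$.
\item A constant reset $U$, independent of $\eps$ and with $U^{2p}=I$, attains this bound up to $O(\eps^2)$.
\item If $\kappa_p(w)<0$, then $(P^U_\eps)^p$ is a contraction of a ball about $0$ whose radius is independent of $\eps$, and $P^U_\eps$ has an exponentially stable fixed point within $O(\eps)$ of $0$.
\end{enumerate}
\end{corollary}

\begin{proof}
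Put $A_\eps=S_0^T\D P_\eps(0)=I+\eps W+O(\eps^2)$. The first $p$ iterates of $y$ have size $O(|y|+\eps^2)$, so the derivative of the composition at $y$ is
\begin{equation}
U_pA_\eps\cdots U_1A_\eps+O(\eps|y|+\eps^2).
\label{eq:chain}
\end{equation}
With $G_j=U_j\cdots U_1$ and $G_0=I$, expanding the product gives
\begin{equation}
\ell(U_pA_\eps\cdots U_1A_\eps)=\eps\eig\sum_{j=0}^{p-1}G_j^T\Sigma G_j+O(\eps^2),
\label{eq:expand}
\end{equation}
uniformly in the schedule. In particular $\ell(A_\eps)=\eps w+O(\eps^2)$. Since $\kappa_p$ is a maximum of finitely many linear functions, $\kappa_p(\ell(A_\eps))=\eps\kappa_p(w)+O(\eps^2)$. Part a) now follows from Thm.~\ref{thm:real}.

Let $U_\eps$ be the reset that Thm.~\ref{thm:real} gives for $A_\eps$, and let $U$ be a limit point as $\eps\to0$. Then $U^p$ is symmetric and orthogonal, so $U^{2p}=I$. Dividing \eqref{eq:expand} by $\eps$ and passing to the limit shows that $\sum_{j=0}^{p-1}U^{-j}\Sigma U^j$ has largest eigenvalue $p\kappa_p(w)$. Applying \eqref{eq:expand} to $U$ proves b).

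If $\kappa_p(w)<0$, then b) and \eqref{eq:chain} give $c,\rho>0$ such that $(P^U_\eps)^p$ has Lipschitz constant at most $1-c\eps$ on $|y|\le\rho$. It moves $0$ by $O(\eps^2)$. For small $\eps$ it therefore maps the ball into itself and has a unique fixed point $y_\eps=O(\eps)$ there. The point $P^U_\eps(y_\eps)$ lies in the ball and is also fixed by $(P^U_\eps)^p$, so it equals $y_\eps$. This proves c).
\end{proof}

For $p=1$, the condition $\kappa_p(w)<0$ is the test of \cite[Cor.~1]{dbk}. For $p\ge n$ it is the trace condition $\tr W<0$.

\section{Application: Five Slow Coordinates}
\label{sec:example}

\subsection{Averageable Model}

Consider a system with two excited and three damped slow directions,
\[
\dot x_1=1,\qquad \dot y=\eps Wy,\qquad W=7\Pi-3I,
\]
with guard $x_1=1$ and reset $(1,y)\mapsto(0,Uy)$. Here $\Pi$ is the orthogonal projection of $\bbR^5$ onto the span of the orthonormal vectors
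\[
\tfrac1{\sqrt5}(\sqrt2,0,\sqrt2,1,0),\qquad
\tfrac1{\sqrt5}(0,\sqrt2,0,0,\sqrt3).
\]
Thus $w=(4,4,-3,-3,-3)$, and $A=e^{\eps W}$ has $\ell(A)=\eps w$ exactly. The one-step test fails for every reset.

\subsection{Designing the Reset}

For $p=3$, the set $I=\{2,5\}$ has $\mu^I=(2,0)$. Remark~\ref{rmk:horizon} gives $3\kappa_3(\mu^I)=3=n-r$, so $I$ is admissible and $\kappa_3(w)\ge\frac12$. For every $\eps>0$, every schedule of length $p\le3$ therefore has norm at least $e^{p\eps/2}>1$.

For $p=4$, take
\[
U=\diag(1,1,-1)\oplus\smm{0&-1\\1&0}.
\]
The diagonal blocks of $\Pi$ of sizes $2,1,2$ are $\frac25I$, $\frac25$ and $\diag(\frac15,\frac35)$. Averaging over the powers of $U$ removes the other blocks and turns the last one into $\frac25I$. Hence
\[
\sum_{j=0}^3U^{-j}WU^j=\tfrac{56}5I-12I=-\tfrac45I .
\]
By \eqref{eq:expand}, this reset contracts in four steps for small $\eps$. Cor.~\ref{cor:stability}a) then gives $\kappa_4(w)\le-\frac15$, and equality holds because $-\frac15$ is the mean of $w$.

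Thm.~\ref{thm:real} removes the restriction on $\eps$. For every $\eps>0$, some constant reset $U_\eps$ makes all five singular values of $(U_\eps A)^4$ equal to $e^{-4\eps/5}$.

Permuting the vectors of an eigenbasis of $W$ cannot produce a contraction in four steps, even with switching. Eight visits to an excited direction are shared among five coordinates, so one coordinate is excited at least twice and grows by a factor of at least $e^{2\eps}$.

\section{Conclusions and Future Work}
\label{sec:conclusion}

When the reset can be chosen freely in the orthogonal group, a single hybrid mode achieves the best linearized contraction over any fixed horizon. The averaging limit enters the proof as one end of a homotopy, which is why the conclusion is exact at every value of $\eps$. Three limitations suggest further work.

\subsubsection{Restricted resets}

Thm.~\ref{thm:real} fails for permutation resets. Let $A=\diag(e^{\lambda_i})$ with $\lambda=(2,1,0,-1,-2)$, and let $p=3$. A schedule of permutations can send the five coordinates through the exponents
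\[
(-2,0,2),\ (-1,1,0),\ (0,2,-2),\ (1,-2,1),\ (2,-1,-1),
\]
which gives norm $1$. For a constant permutation $\pi$, the sums $\lambda_i+\lambda_{\pi i}+\lambda_{\pi^2i}$ add up to zero, so norm at most $1$ requires all of them to vanish. That forces $\pi^3=\mathrm{id}$. Then $\pi$ has at least two fixed points, and both would need $\lambda_i=0$. It would be useful to know which groups of physically realizable resets retain the theorem.

\subsubsection{The full range over the reals}

We have proved Thm.~\ref{thm:complex} only over $\bbC$. Over $\bbR$ we obtain the optimal singular values, and we do not know whether real powers attain all the others. To see the difficulty, take $n=p$ and $A=e^{\eps vv^T}$ with $|v|=1$, and let $\eps\to0$ in \eqref{eq:expand}. Schedules give every nonnegative spectrum with sum $p$. Constant resets give the spectra of the Gram matrices of the vectors $U^{-j}v$, which are real symmetric Toeplitz matrices. A real version of Thm.~\ref{thm:complex} would thus imply Landau's theorem \cite{landau} that such matrices have arbitrary real spectra.

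\subsubsection{Computing the reset}

The optimal value is given by the finite recursion of Def.~\ref{def:rate}. The reset itself comes from a fixed point theorem, and we have given no algorithm for finding it.

\appendices

\section{Calculation of $\D\Phi_t$ for \eqref{eq:submersion}}
\label{app:submersion}

The tangent vectors to $\cH_\lambda$ at $H_j$ are the commutators $[a,H_j]$ with $a$ skew-Hermitian. For $t=0$, a Hermitian matrix orthogonal to all of these, for all $j$, commutes with every $H_j$ and is scalar. So the image of $\D\Phi_0$ is the space of traceless Hermitian matrices.

For $t\ne0$, put $E_j=e^{tH_j}$, $G_j=E_1\cdots E_j$, $G_0=I$, $g=G_p$ and $Q=gg^\dagger$. The logarithm is a diffeomorphism on positive definite matrices. It is thus enough to show that the variations $\delta Q$ span a subspace of codimension at most one in the Hermitian matrices.

Let $\xi$ be Hermitian and orthogonal to all these variations, so that
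\[
0=\tr(\xi\,\delta Q)=2\,\mathrm{Re}\tr(Q\xi\,\delta g\,g^{-1}).
\]
Varying $H_j$ by $[a,H_j]$ gives
\[
\delta g\,g^{-1}=G_{j-1}aG_{j-1}^{-1}-G_jaG_j^{-1}.
\]
With $\eta_j=G_j^{-1}Q\xi G_j$, we get $\mathrm{Re}\tr((\eta_{j-1}-\eta_j)a)=0$ for every skew-Hermitian $a$. Hence $\eta_{j-1}-\eta_j$ is Hermitian. Since $\eta_p=g^\dagger\xi g$ is Hermitian, all the $\eta_j$ are.

The relation $\eta_{j-1}E_j=E_j\eta_j$ and its adjoint now give
\[
\eta_{j-1}E_j^2=E_j\eta_jE_j=E_j^2\eta_{j-1}.
\]
So $\eta_{j-1}$ commutes with $H_j$, and $\eta_j=\eta_{j-1}$. Thus $\eta_0=Q\xi$ commutes with every $H_j$ and is a real scalar. We conclude that $\xi\in\bbR Q^{-1}$, as required.

\section{Real Block Triangular Matrices for Lemma~\ref{lem:root}}
\label{app:real}

Let $N$ be complex and block upper triangular, with diagonal blocks $I_{n_1},\dots,I_{n_p}$. We find a real matrix of the same form with the same singular values. The calculation is a finite-dimensional form of the cascade factorization of contractions in systems theory.

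Choose $0<\gamma<1/\|N\|\le1$, and let $s_1,\dots,s_n\in(0,1)$ be the singular values of $\gamma N$. We claim that, over either $\bbR$ or $\bbC$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Some block upper triangular $Y$ with diagonal blocks $\gamma I_{n_j}$ has singular values $s_i$.
\item Some $C=[C_1\ \cdots\ C_p]$, with $C_j$ of size $n\times n_j$, has singular values $\sqrt{1-s_i^2}$ and satisfies
\[
I-C_j^\dagger Q_{j-1}^{-1}C_j=\gamma^2I\quad\text{for all }j,
\]
where $Q_j=I-\sum_{i\le j}C_iC_i^\dagger$.
\item Some product $T_p\cdots T_1$ has singular values $s_i$, where $T_j$ has $n_j$ singular values equal to $\gamma$ and the rest equal to $1$.
\end{enumerate}
By \ref{F1}, statement (iii) does not depend on the field. The claim therefore gives a real $Y$ as in (i), and $Y/\gamma$ is the required matrix.

\emph{(i)$\Leftrightarrow$(ii).} Suppose $\|C\|<1$ and let $B=[C_1\ \cdots\ C_{j-1}]$. The $j$th pivot in block Gaussian elimination of $I-C^\dagger C$ is
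\begin{multline*}
I-C_j^\dagger C_j-C_j^\dagger B(I-B^\dagger B)^{-1}B^\dagger C_j\\
=I-C_j^\dagger Q_{j-1}^{-1}C_j .
\end{multline*}
By block Cholesky factorization, all pivots equal $\gamma^2I$ exactly when $I-C^\dagger C=Y^\dagger Y$ for some $Y$ of the form in (i). This gives $Y$ from $C$. Conversely, given $Y$, take $C=(I-Y^\dagger Y)^{1/2}$.

\emph{(ii)$\Rightarrow$(iii).} Put $T_j=Q_j^{1/2}Q_{j-1}^{-1/2}$ and $D_j=Q_{j-1}^{-1/2}C_j$. Then
\begin{equation}
T_j^\dagger T_j=I-D_jD_j^\dagger,\qquad D_j^\dagger D_j=(1-\gamma^2)I_{n_j},
\label{eq:defect}
\end{equation}
so $T_j$ has the stated singular values. The product is $(I-CC^\dagger)^{1/2}$, whose singular values are the $s_i$.

\emph{(iii)$\Rightarrow$(ii).} Choose $D_j$ satisfying \eqref{eq:defect}. Put $G_j=T_j\cdots T_1$, $G_0=I$ and $C_j=G_{j-1}^\dagger D_j$. By induction, $Q_j=G_j^\dagger G_j$. Hence $C_j^\dagger Q_{j-1}^{-1}C_j=D_j^\dagger D_j$ and $I-CC^\dagger=G_p^\dagger G_p$, which is (ii).

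\end{document}
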